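\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{\bf When Long-Range Dependence Alone Justifies Lattice Discretisation of Functionals of Isotropic Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
The paper determines when a weighted integral of a function of an isotropic Gaussian field, taken over a window of size $r\to\infty$ in $\R^n$, can be replaced by a lattice sum. Weights are Riemann integrable and have non-zero integral. No regular variation or spectral density is assumed: long-range dependence means only that the variance of the integral is $r^nD_r$ with $D_r\to\infty$. It is proved that this condition forces the relative mean-square discretisation error to vanish if and only if $n\ge2$, the Hermite rank $\kappa$ is at least $2$, and $(n,\kappa)\ne(2,3)$. Explicit counterexamples are given in all other cases. Sharper results are obtained for Hermite polynomials and smooth weights. For the above pairs $(n,\kappa)$, the worst relative error over all fields with $D_r\ge D$ has order $D^{-(n-1)/n}$, up to a factor $D^{\varepsilon}$ in the plane. For the third Hermite polynomial in the plane, the growth of $D_r$ needed to guarantee equivalence is exactly of order $\log^2r$.

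\section{Introduction}\label{sec1}

Images and other spatial functional data are usually recorded on a regular grid. Their moments and excursion volumes are defined by integrals but computed as sums. Under short-range dependence the two versions of such a statistic generally have different asymptotic variances. Under long-range dependence one expects large-scale fluctuations to dominate, so that the grid becomes invisible and limit theorems can be moved freely between the two settings.

This expectation has been confirmed in the framework of the non-central limit theorems of \citet{DM} and \citet{Taqqu}. Intervals and rectangular windows were treated by \citet{LT} and \citet{AO18}. The closest work to the present one is \citet{AO19}, where the equivalence was proved for wide classes of windows and weights. Their fields have a regularly varying covariance function and a spectral density whose only singularity is at the origin. On the basis of simulations of the Bessel field, they suggested that the equivalence extends further, and proposed to study cyclic long-range dependence, where the spectrum is singular at non-zero frequencies.

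Integral functionals of cyclic models were investigated by \citet{KOV}, \citet{Olenko} and \citet{ILRS}. \citet{MN} showed that isotropic fields with oscillating covariances can combine long memory with Gaussian limits, and \citet{GMT} and \citet{Gass} analysed the corresponding variances. On the discrete side, the effect of sampling on long-memory processes on the line was studied by \citet{PV}, and empirical correlations of random waves on lattices by \citet{Guo}. We are not aware of a discretisation theorem that covers arbitrary isotropic spectra.

This paper finds how far the equivalence can be extended. The spectral measure is arbitrary, and the only memory condition is that the variance of the integral grows faster than the volume of the window. For Riemann integrable weights with non-zero integral, this condition suffices in every dimension $n\ge2$ and for every Hermite rank $\kappa\ge2$, with the single exception $n=2$, $\kappa=3$. The result is uniform over fields and hence applies to every mesh. For $n=1$, for $\kappa=1$, and in the exceptional case, we construct counterexamples. The planar one is a mixture of a Cauchy and a Bessel covariance, the two families simulated by \citet{AO19}. For Hermite polynomials, smooth weights and $n\ge2$ we also bound the worst-case error from both sides, and show that the exceptional case has the variance threshold $r^2\log^2r$.

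Several ingredients are known. The use of Poisson summation for lattice sampling errors goes back at least to \citet{Kendall}. Spectral measures of Hermite polynomials are viewed as laws of random walks, as in \citet{GMT} and \citet{Gass}. The exception is caused by the classical logarithmic singularity in the density of the three-step planar walk, see \citet{BSWZ}. The main new step is to bound the total spectral mass near the non-zero points of the dual lattice by a fractional power of the variance. In the plane our proof of this bound uses an exponent below $2/3$ in the Gauss circle problem.

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} lists the assumptions and known tools. The theorems are stated in Section~\ref{sec4} and proved in Section~\ref{sec5}. Section~\ref{sec6} applies them to the Bessel field, and Section~\ref{sec7} discusses open questions.

\section{Definitions and Notations}\label{sec2}

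The Euclidean norm is denoted by $\|\cdot\|$, indicators by $\one$, and $k_0:=(1,0,\dots,0)\in\Z^n$. A dyadic number is an integer power of $2$. The Fourier transform is $\hat f(\lambda)=\int f(x)e^{-2\pi i\langle\lambda,x\rangle}dx$. We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constant may depend on $n$, on the functions $G$ and $g$ below, and on the parameters $j$ and $\varepsilon$ where they occur. It never depends on the field or on a scale parameter.

Let $\sigma_u$ be the uniform distribution on the sphere $\|\lambda\|=u$, with $\sigma_0$ the unit mass at the origin. Then $|\hat\sigma_u(x)|\lesssim(1+u\|x\|)^{-(n-1)/2}$. In the plane $\hat\sigma_u(x)=J_0(2\pi u\|x\|)$, where
\begin{equation}\label{bessel}
J_0^2(z)=\frac{2}{\pi z}\big(\cos^2(z-\pi/4)+O(1/z)\big),\quad z\to\infty.
\end{equation}
A continuous isotropic covariance function with $B(0)=1$ has the form
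\[
B=\hat F,\qquad F=\int_{[0,\infty)}\sigma_u\,\Phi(du),
\]
where $\Phi$ is an arbitrary probability measure. Let $\Lambda_1,\Lambda_2,\dots$ be independent vectors with law $F$. The law $F_j:=F^{*j}$ of $\Lambda_1+\dots+\Lambda_j$ is the spectral measure of $B^j$.

Let $H_j$ be the monic Hermite polynomials. A function $G\ne0$ that is centred and square integrable with respect to the standard normal law has an expansion $G=\sum_{j\ge\kappa}C_jH_j/j!$ with $C_\kappa\neq0$. The number $\kappa\ge1$ is its Hermite rank. For a field $\xi$, a weight $g$ and $r\ge1$, define the integral and additive functionals
\[
Z_r^{(c)}:=\int_{\R^n}g(x/r)G(\xi(x))\,dx,\qquad
Z_r^{(d)}:=\sum_{m\in\Z^n}g(m/r)G(\xi(m)),
\]
and put
\[
D_r:=r^{-n}\Var Z_r^{(c)},\qquad E_r:=r^{-n}\,\E\big(Z_r^{(d)}-Z_r^{(c)}\big)^2.
\]
The relative discretisation error is $E_r/D_r$. If it tends to zero, then the two functionals, divided by $(r^nD_r)^{1/2}$, have the same limit distributions.

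\section{Assumptions and Auxiliary Results}\label{sec3}

The following assumptions are in force throughout.

\begin{assumption}\label{ass1}
The field $\xi(x)$, $x\in\R^n$, is measurable, mean-square continuous, centred, homogeneous, isotropic and Gaussian, with covariance function $B$ and $B(0)=1$.
\end{assumption}

\begin{assumption}\label{ass2}
The function $G$ is as in Section~{\rm\ref{sec2}} and has Hermite rank $\kappa$. The weight $g$ is bounded, compactly supported and Riemann integrable, and $\int g\ne0$.
\end{assumption}

The observation window is part of the weight. For example, $g$ can be the indicator of any Jordan-measurable set of positive volume.

Put $\hat g_r(\lambda):=r^n\hat g(r\lambda)$ and $\tilde g_r(\lambda):=\sum_mg(m/r)e^{-2\pi i\langle\lambda,m\rangle}$. The field $G(\xi)$ has the spectral measure $\mu_G:=\sum_{j\ge\kappa}C_j^2F_j/j!$, and therefore
\begin{equation}\label{spec}
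r^nD_r=\int|\hat g_r|^2d\mu_G,\qquad
\Var Z_r^{(d)}=\int|\tilde g_r|^2d\mu_G,\qquad
r^nE_r=\int|\tilde g_r-\hat g_r|^2d\mu_G.
\end{equation}

For a finite measure $\mu$ and $t>0$ let $\mu^{[t]}(\lambda):=t^n\mu(\{y:\|y-\lambda\|\le1/t\})$. We will use
\begin{gather*}
V_j(t):=F_j^{[t]}(0),\qquad M_j(t):=\sup_\lambda F_j^{[t]}(\lambda),\qquad
U_j(t):=\int\frac{|B(x)|^j\,dx}{(1+\|x\|/t)^{n+1}},\\
A_j(t):=\sum_{k\in\Z^n\setminus\{0\}}F_j^{[t]}(k),\qquad
P_j(t):=\sup_\lambda\sum_{k\in\Z^n}F_j^{[t]}(\lambda+k).
\end{gather*}
Here $V_j$ governs the variance and $A_j$ measures aliasing.

Fix a smooth radial probability density that is positive exactly on $\|\lambda\|<1/2$, and let $w$ be the square of its Fourier transform. Then $w\ge0$ and $w(0)=1$, while $\hat w$ is positive in the open unit ball and zero outside it. Hence, for every finite measure $\mu$,
\begin{equation}\label{smooth}
\mu^{[2t]}(\lambda)\lesssim\int\hat\mu(x)\,w(x/t)\,e^{2\pi i\langle\lambda,x\rangle}dx\lesssim\mu^{[t]}(\lambda).
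\end{equation}
If $\mu$ is rotation invariant, the exponential can be replaced by $\hat\sigma_{\|\lambda\|}(x)$.

Convolution with a probability measure does not increase the suprema in $M_j$ and $P_j$. Covering a ball by smaller ones, we get for $i\ge j$ and $s\le t$
\begin{equation}\label{mono}
M_i(s)\le C(n)M_j(t),\qquad P_i(s)\le C(n)P_j(t),\qquad U_i(s)\le U_j(t).
\end{equation}
Together with \eqref{smooth} this gives $V_j(t)\le M_j(t)\lesssim U_j(t)$.

Let $n\ge2$ and $u,v>0$, and put $s_+=u+v$, $s_-=|u-v|$. By the law of cosines, $\sigma_u*\sigma_v$ has a density $f_{u,v}(s)$, $s=\|\lambda\|$, which vanishes outside $(s_-,s_+)$ and is given there by
\begin{equation}\label{two}
f_{u,v}(s)=c_n\,\mathcal T^{\,n-3}(uvs)^{2-n}.
\end{equation}
Here $\mathcal T$ is the area of the triangle with sides $u,v,s$. For $n=3$ this is $1/(8\pi uvs)$. For $n=2$,
\begin{equation}\label{two2}
f_{u,v}(s)=\frac{1}{\pi^2\sqrt{(s_+^2-s^2)(s^2-s_-^2)}}\lesssim(uvs)^{-1/2}\sum_\pm|s-s_\pm|^{-1/2},
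\end{equation}
where the inequality holds because the two factors under the root add up to $4uv$.

Finally, we need two arithmetic facts. The first holds with any exponent above $131/208$ by \citet{Huxley}. The second is Theorem~338 in \citet{HW}.

\begin{theorem}\label{arith}
Let $\theta=0.64$. Then $\big|\#\{k\in\Z^2:\|k\|\le s\}-\pi s^2\big|\lesssim(1+s)^\theta$ for $s\ge0$. Also, for each $\varepsilon>0$ and all integers $N\ge1$, $\#\{k\in\Z^2:\|k\|^2=N\}\lesssim N^\varepsilon$.
\end{theorem}

\section{Main Results}\label{sec4}

\subsection{The Range of the Equivalence}\label{sec41}

\begin{theorem}\label{thm1}
Let $n\ge2$, $\kappa\ge2$ and $(n,\kappa)\ne(2,3)$, and let Assumption~{\rm\ref{ass2}} hold. For each $\varepsilon>0$ there is $D_*=D_*(\varepsilon,n,G,g)$ such that, for every field satisfying Assumption~{\rm\ref{ass1}} and every $r\ge1$,
\[
D_r\ge D_*\quad\Longrightarrow\quad E_r\le\varepsilon D_r.
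\]
In particular, $E_r/D_r\to0$ whenever $D_r\to\infty$.
\end{theorem}

\begin{remark}\label{rem1}
If in addition $(n,\kappa)\ne(3,3)$, then $D_r\asymp U_\kappa(r)$ by Lemmas~\ref{lem1} and~\ref{lem2}. Thus the equivalence holds for every field with $\int|B|^\kappa=\infty$, that is, whenever the condition of \citet{BM} fails.
\end{remark}

\begin{remark}\label{rem2}
By Lemma~\ref{lem1}(a) and \eqref{Pbound}, the last assertion of Theorem~\ref{thm1} survives perturbations of $g(x/r)$ and $g(m/r)$ that are supported in a ball of radius $O(r)$ and have squared $L_2$ and $\ell_2$ norms $o(r^n)$. So one can use weights that only have $g$ as a uniform scaling limit, and add $o(r^n)$ boundary nodes, as in \citet{AO19}.
\end{remark}

None of the restrictions on $n$ and $\kappa$ can be removed.

\begin{theorem}\label{thm2}
Let $n=1$, or $\kappa=1$, or $(n,\kappa)=(2,3)$. Let
\[
B(x)=\begin{cases}(1+x^2)^{-1/(4\kappa)}\cos^2(\pi x),&n=1,\\[2pt]
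\frac12\hat\sigma_1(x)+\frac12(1+\|x\|^2)^{-(n-1)/2},&n\ge2.\end{cases}
\]
Then, for all $G$ and $g$ satisfying Assumption~{\rm\ref{ass2}},
\[
D_r\to\infty\qquad\text{and}\qquad\liminf_{r\to\infty}\frac{\Var Z_r^{(d)}}{\Var Z_r^{(c)}}>1.
\]
Hence $\liminf E_r/D_r>0$. If $G=H_\kappa$, the two functionals divided by $(r^nD_r)^{1/2}$ have no common limit distribution along any sequence $r\to\infty$.
\end{theorem}

For $n=1$ and for $\kappa=1$ this is ordinary aliasing of a spectral singularity of $\xi$. The third case is less expected, since by Theorem~\ref{thm1} the same planar field can be discretised for ranks $2$ and $4$.

\subsection{Worst-Case Errors}\label{sec42}

Define $\mathcal E(r,D):=\sup E_r/D_r$, where the supremum is over all fields that satisfy Assumption~\ref{ass1} and have $D_r\ge D$.

\begin{theorem}\label{thm3}
Let $n\ge2$, $G=H_\kappa$, $g\in C_c^\infty(\R^n)$ and $\int g\ne0$. There is $c>0$ such that, uniformly for $1\le D\le cr^n$:
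\begin{itemize}
\item[\rm(a)] if $n\ge3$ and $\kappa\ge2$, then $\mathcal E(r,D)\asymp D^{-(n-1)/n}$;
\item[\rm(b)] if $n=2$ and $\kappa\notin\{1,3\}$, then $D^{-1/2}\lesssim\mathcal E(r,D)\lesssim D^{-1/2+\varepsilon}$ for each $\varepsilon>0$;
\item[\rm(c)] if $n=2$ and $\kappa=3$, then $\mathcal E(r,D)\asymp D^{-1/2}\log(r^2/D)$;
\item[\rm(d)] if $\kappa=1$, then $\mathcal E(r,D)\asymp r/D$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm3} gives the number of grid nodes needed for a prescribed accuracy. Let a field $\xi_0$ be observed in a fixed window with mesh $1/r$, so that there are of order $r^n$ nodes. For $\xi(x)=\xi_0(x/r)$ we have $D_r=r^n/N_e$, where $N_e:=1/\Var\int gH_\kappa(\xi_0)$ is the effective sample size. Suppose that a small relative error $\eta$ must be guaranteed for all fields whose effective sample size is at most a large number $N_e$. The required number of nodes has order $N_e\eta^{-n/(n-1)}$ in case (a), $N_e\eta^{-2}\log^2N_e$ in case (c), and $(N_e/\eta)^{n/(n-1)}$ in case~(d).
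\end{remark}

The extremal fields in Theorem~\ref{thm3} depend on $D$. The next result shows that the threshold visible in case (c) is also exact for a single field.

\begin{theorem}\label{thm4}
Let $n=2$, $G=H_3$, $g\in C_c^\infty(\R^2)$ and $\int g\ne0$.
\begin{itemize}
\item[\rm(a)] If Assumption~{\rm\ref{ass1}} holds and $\liminf D_r/\log^2r>0$, then $E_r/D_r\to0$.
\item[\rm(b)] For every positive function $\omega(r)=o(\log^2r)$ there is a field satisfying Assumption~{\rm\ref{ass1}} such that $D_r/\omega(r)\to\infty$ and $\limsup E_r/D_r=\infty$.
\end{itemize}
\end{theorem}

\section{Proofs of Results from Sections~\ref{sec41} and~\ref{sec42}}\label{sec5}

We first express $D_r$ and $E_r$ through the spectral quantities of Section~\ref{sec3}.

\begin{lemma}\label{lem1}
{\rm(a)} If $f$ is bounded, measurable and zero for $\|x\|>\rho$, then with $C=C(n,\rho)$
\[
\int|\hat f_r|^2dF_j\le CM_j(r)\int f^2(x/r)\,dx,\qquad
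\int|\tilde f_r|^2dF_j\le CP_j(r)\sum_mf^2(m/r).
\]
{\rm(b)} If $f\in C_c^\infty(\R^n)$, then with $C=C(f)$
\[
\int|\hat f_r|^2dF_j\le Cr^n\sup_{t\le r}V_j(t),\qquad
\int|\tilde f_r-\hat f_r|^2dF_j\le Cr^n\Big(1+\sup_{1\le t\le r}A_j(t)\Big).
\]
{\rm(c)} There are $a\ge1$ and $r_0$, depending only on $g$, such that $V_\kappa(ar)\lesssim D_r\lesssim M_\kappa(r)$ for $r\ge1$, and $E_r\gtrsim F_\kappa^{[ar]}(k_0)$ for $r\ge r_0$.
\end{lemma}

\begin{proof}
(a) Choose $c\le1$ so that $\chi(x):=2w(cx)\ge1$ for $\|x\|\le\rho$. Write $f=\chi h$ with $|h|\le|f|$. Then $\hat f_r=\hat\chi_r*\hat h_r$, and the Cauchy--Schwarz inequality gives $|\hat f_r|^2\le2\hat\chi_r*|\hat h_r|^2$. Thus
\[
\int|\hat f_r|^2dF_j\le C\int|\hat h_r(\lambda)|^2F_j^{[r]}(\lambda)\,d\lambda,
\]
and Plancherel's theorem yields the first bound. The same inequality holds for $\tilde f_r=\hat\chi_r*\tilde h_r$. As $\tilde h_r$ is periodic, Parseval's identity on the unit cube yields the second.

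(b) We have $|\hat f(\lambda)|\le C(1+\|\lambda\|)^{-n-1}$. Splitting into dyadic annuli bounds the first integral by $Cr^n\sum_{i\ge0}2^{-i}V_j(2^{-i}r)$. By Poisson summation, $\tilde f_r(\lambda)-\hat f_r(\lambda)=\sum_{k\ne0}\hat f_r(\lambda-k)$. The sum of the moduli of these terms is at most $Cr^n$, so
\[
|\tilde f_r(\lambda)-\hat f_r(\lambda)|^2\le Cr^{2n}\sum_{k\ne0}(1+r\|\lambda-k\|)^{-n-1}.
\]
The terms with $\|\lambda-k\|\ge1/2$ add up to at most $Cr^{n-1}$. The integral of the others is at most $Cr^n\sum_{1\le2^i\le r}2^{-i}A_j(2^{-i}r)$.

(c) The upper bound follows from (a), \eqref{spec} and \eqref{mono}. Choose $a\ge1$ with $|\hat g(y)|\ge|\hat g(0)|/2$ for $\|y\|\le1/a$. Then \eqref{spec} gives $D_r\gtrsim V_\kappa(ar)$. By Riemann integrability, equicontinuity and the Riemann--Lebesgue lemma,
\begin{equation}\label{riemann}
r^{-n}\tilde g_r(k_0+y/r)=r^{-n}\tilde g_r(y/r)\to\hat g(y),\qquad r^{-n}\hat g_r(k_0+y/r)\to0,
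\end{equation}
uniformly for bounded $y$. To bound $E_r$, restrict the last integral in \eqref{spec} to $\|\lambda-k_0\|\le1/(ar)$.
\end{proof}

The next lemma shows that $F_j$ is, up to a constant, most concentrated at the origin. For even $j$ this is the known doubling property of non-negative positive definite functions, see \citet{GT}. Put
\[
\beta(x):=\int(1+u\|x\|)^{-(n-1)/2}\,\Phi(du),
\]
so that $|B|\lesssim\beta$.

\begin{lemma}\label{lem2}
Let $n\ge2$, $j\ge2$ and $t>0$.
\begin{itemize}
\item[\rm(a)] If $j$ is odd, then $\Phi([0,h])^j\lesssim h^nV_j(t)$ for $h\ge1/t$.
\item[\rm(b)] If $(n,j)\notin\{(2,3),(3,3)\}$, then $U_j(t)\lesssim V_j(t)$. For odd $j$ this remains true with $\beta$ in place of $|B|$ in the definition of $U_j$.
\item[\rm(c)] If $(n,j)\ne(2,3)$, then $M_j(t)\lesssim V_j(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $V_j(t')\le(t'/t)^nV_j(t)$ for $t'\ge t$. So for (b) it is enough to bound the integral of $|B|^j$, or of $\beta^j$, over $\|x\|\le t$ by $CV_j(t)$. For even $j$ this follows from \eqref{smooth} at $\lambda=0$.

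Let $j$ be odd. Put $q=1+1/(10j)$ and $u_i=q^i/(jt)$ for $i\in\Z$. Let $p_*=\Phi([0,u_0))$ and $p_i=\Phi([u_i,u_{i+1}))$ for $i\ge0$. We claim that
\begin{equation}\label{shell}
V_j(t)\gtrsim t^np_*^j+\sum_{i\ge0}p_i^ju_i^{-n}.
\end{equation}
If all of $\Lambda_1,\dots,\Lambda_j$ have norm below $u_0$, their sum has norm below $1/t$. This gives the first term. Now condition on norms that all lie in $[u_i,u_{i+1})$. With probability $\gtrsim1$ the vectors $\Lambda_4,\dots,\Lambda_j$ form almost opposite pairs, and then $\|\Lambda_3+\dots+\Lambda_j\|\in[u_i/2,3u_i/2]$. By \eqref{two}, the density of $\Lambda_1+\Lambda_2$ is $\gtrsim u_i^{-n}$ for $u_i/4\le\|\lambda\|\le7u_i/4$. So the whole sum has norm at most $u_0/4$ with probability $\gtrsim(tu_i)^{-n}$. The events used for different shells are disjoint, which proves \eqref{shell}.

Part (a) follows from \eqref{shell} by summing a geometric series. For (b), put $d_i=p_iu_i^{-n/j}$. On the shell $1/u_l\le\|x\|<1/u_{l-1}$, whose volume is of order $u_l^{-n}$,
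\[
\beta(x)\le p_*+u_l^{n/j}\sum_{i\ge0}d_i\,q^{(i-l)n/j}(1+q^{i-l})^{-(n-1)/2}.
\]
For the odd $j$ allowed in (b) we have $n/j<(n-1)/2$. Hence the last sum is the convolution of $(d_i)$ with a summable sequence. Young's inequality and \eqref{shell} give
\[
\int_{\|x\|\le t}\beta^j\,dx\lesssim t^np_*^j+\sum_id_i^j\lesssim V_j(t).
\]

Since $M_j\lesssim U_j$, it remains to prove (c) for $n=j=3$. Let $f$ be the density of the convolution of $F$ with the uniform law on the ball of radius $1/(3t)$. Then $f^{*3}$ is continuous, $f^{*3}(0)\lesssim V_3(t)$ and $F_3^{[2t]}\lesssim f^{*3}$. So it suffices to show that $f^{*3}(\lambda)\lesssim f^{*3}(0)$ for almost all $\lambda$.

Write $f(\lambda)d\lambda=\int\sigma_u\,u\,\nu(du)$ and $Q_z(h):=(\nu\otimes\nu)\{(u,v):u,v\ge z,\ |u-v|\le h\}$. Applying \eqref{two} twice, the density of $\sigma_u*\sigma_v*\sigma_z$ at norm $s$ equals
\[
\frac{\text{length of }[|u-v|,u+v]\cap[|z-s|,z+s]}{16\pi uvzs}\le\frac{\min(1,z/s)}{8\pi uvz}\,\one(|u-v|\le z+s).
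\]
Take $z$ to be the smallest radius. Using also $f^{*3}(0)=\int f^{*2}f$, we obtain
\[
f^{*3}(\lambda)\le\frac3{8\pi}\int\min(1,z/s)\,Q_z(z+s)\,\nu(dz),\qquad
f^{*3}(0)\ge\frac1{8\pi}\int Q_z(z)\,\nu(dz).
\]
Split $[z,\infty)$ into intervals of length $z$ with $\nu$-masses $\nu_i$. For $h\ge z$,
\[
Q_z(h)\le\sum_{|i-l|\le h/z+1}\nu_i\nu_l\le\frac{5h}{z}\sum_i\nu_i^2\le\frac{5h}zQ_z(z).
\]
As $\min(1,z/s)(z+s)/z\le2$, it follows that $f^{*3}(\lambda)\le30f^{*3}(0)$.
\end{proof}

We now estimate the aliased mass, starting with $n\ge3$.

\begin{lemma}\label{lem3}
If $n\ge3$, $j\ge2$, $t\ge1$ and $\lambda\in[-1/2,1/2]^n$, then
\[
\sum_{k\ne0}F_j^{[t]}(\lambda+k)\lesssim(1+M_j(t))^{1/n}.
\]
\end{lemma}

\begin{proof}
The sum is bounded for $t\le4$, so let $t>4$. All points $y=\lambda+k$ with $k\ne0$ have $\|y\|\ge1/2$. Let $u\ge v$ and $v'=v+1/t$. Since $\mathcal T\le vs/2$, formula \eqref{two} gives $f_{u,v}(s)\lesssim u^{2-n}/(vs)$. The shell $|s-u|\le v$ meets a ball of radius $1/t$ in volume $\lesssim t^{1-n}\min(v,1/t)$. Therefore
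\[
(\sigma_u*\sigma_v)^{[t]}(y)\lesssim\frac{\one(|\|y\|-u|\le v')}{u^{n-2}\,v'\,\|y\|}.
\]
This also holds for $v=0$, and the left side is zero unless $u\ge1/8$. A shell of unit width and radius $s\ge1/2$ contains $O(s^{n-1})$ points $y$. So the sum over $y$ is $\lesssim1+1/v'$.

If $\|\Lambda_1+\dots+\Lambda_j\|\ge1/4$, some summand has norm at least $1/(4j)$. At the cost of a factor $j$ we may assume that it is $\Lambda_1$. Condition on the norms of $\Lambda_1$ and $\Sigma:=\Lambda_2+\dots+\Lambda_j$ to get
\[
\sum_{k\ne0}F_j^{[t]}(\lambda+k)\lesssim1+\E\min(t,\|\Sigma\|^{-1})\le2+\int_1^t\mathbb P(\|\Sigma\|\le1/s)\,ds.
\]
Since $2j-2\ge j$, \eqref{mono} gives
\[
\mathbb P(\|\Sigma\|\le1/s)^2\le F_{2j-2}(\{\|y\|\le2/s\})\lesssim s^{-n}M_j(t),\qquad s\le t.
\]
Finally, $\int_0^\infty\min\{1,(Ms^{-n})^{1/2}\}\,ds\lesssim M^{1/n}$ because $n\ge3$.
\end{proof}

In the plane the density \eqref{two2} is infinite on two circles, which may pass through lattice points. The next lemma isolates their contribution.

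\begin{lemma}\label{lem4}
Let $n=2$, let $K\ge1$ be dyadic, and let $R\ge4$, $0\le v\le ju$ and $v'=v+1/R$. The sum
\[
S_{K,R}(u,v):=\sum_{K\le\|k\|<2K}(\sigma_u*\sigma_v)^{[R]}(k)
\]
vanishes unless $u\ge K/(2j+2)$. In that case, for each $\varepsilon>0$,
\begin{equation}\label{circles}
S_{K,R}(u,v)\lesssim\Big(\frac Ku\Big)^{1/2}+\frac{K^{-0.1}}{\sqrt{v'}}+K^\varepsilon\sum_\delta\frac{\one(v\in\mathcal X_\delta)}{\sqrt{uKv'\delta}},
\end{equation}
where $\delta$ runs over the dyadic numbers with $1/R\le\delta\le\min(4v',1/K)$. The set $\mathcal X_\delta$ depends only on $K,u,\delta$. Its part in any interval of length $h$ can be covered by $O(1+Kh)$ intervals of length $\delta$.
\end{lemma}

\begin{proof}
A non-zero term requires $u+v\ge K-1/4$, which gives the first claim. It also requires $|\|k\|-s_\pm|+1/R\le2v'$ for both signs. By \eqref{two2},
\[
(\sigma_u*\sigma_v)^{[R]}(k)\lesssim R\int_{|s-\|k\||\le1/R}f_{u,v}(s)\,ds\lesssim(uKv')^{-1/2}\sum_\pm\big(|\|k\|-s_\pm|+1/R\big)^{-1/2}.
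\]
For $v\ge1/R$ the last step is immediate. For $0<v<1/R$ it follows from $s_+-s_-\le2v$, which bounds the middle term by $CR(uK)^{-1/2}$. For $v=0$ the resulting estimate is just $\sigma_u^{[R]}(k)\lesssim R/u$. Thus
\[
S_{K,R}(u,v)\lesssim(uKv')^{-1/2}\sum_\pm\ \sum_{1/R\le\delta\le4v'}\delta^{-1/2}\mathcal N(s_\pm,\delta),
\]
where $\delta$ is dyadic and $\mathcal N(s,\delta)$ counts the $k$ with $K\le\|k\|<2K$ and $|\|k\|-s|\le\delta$. By Theorem~\ref{arith},
\[
\mathcal N(s,\delta)\lesssim\min\{K\delta+K^\theta,\ K^\varepsilon(1+K\delta)\}.
\]

For $\delta\ge K^{\theta-1}$ we have $\mathcal N\lesssim K\delta$, and these $\delta$ give the first term of \eqref{circles}. For $1/K\le\delta<K^{\theta-1}$ we have $\mathcal N\lesssim K^{1.08}\delta$. As $u\gtrsim K$ and $(\theta-1)/2=-0.18$, these $\delta$ give the second term.

For $\delta<1/K$ we have $\mathcal N\lesssim K^\varepsilon$. Moreover, $\mathcal N(s_\pm,\delta)=0$ unless $v$ lies in the closed $\delta$-neighbourhood $\mathcal X_\delta$ of
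\[
\{\sqrt N-u,\ u-\sqrt N,\ u+\sqrt N:\ N\in\Z,\ K^2\le N<4K^2\}.
\]
This gives the third term. The covering property holds because these square roots are $1/(4K)$-separated.
\end{proof}

\begin{lemma}\label{lem5}
If $n=2$, $j\ge2$, $t\ge1$ and $\varepsilon>0$, then $A_j(t)\lesssim(1+U_j(t))^{1/2+\varepsilon}$.
\end{lemma}

\begin{proof}
As $A_j$ is bounded on $[1,8]$, it suffices to estimate $A_j(2t)$ for $t\ge4$. Put $W=2+U_j(t)$ and
\[
A(K,R):=\sum_{K\le\|k\|<2K}F_j^{[R]}(k).
\]

\emph{Step 1: a direct bound for $4\le R\le t$.} Let $u=\|\Lambda_1\|$ and $v=\|\Sigma\|$, with $\Sigma$ as in Lemma~\ref{lem3}. Singling out the longest summand gives
\begin{equation}\label{longest}
A(K,R)\le j\,\E\big[S_{K,R}(u,v)\one(v\le ju)\big].
\end{equation}
The first term of \eqref{circles} contributes $b_K:=\E[(K/u)^{1/2}\one(K\le(2j+2)u)]$. The sum of $b_K$ over dyadic $K$ is $O(1)$.

Let $\nu$ be the law of $v$, and let $1/t\le\delta\le8h$. Consider the intervals $I=[i\delta,(i+1)\delta)$ that meet $[0,2h]$. If two independent copies of $\Sigma$ have norms in the same $I$, their sum has norm at most $2\delta$ with conditional probability $\gtrsim\delta/h$. On the other hand, $F_{2j-2}(\{\|y\|\le2\delta\})\lesssim\delta^2M_j(t)\lesssim\delta^2W$. Hence
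\begin{equation}\label{energy}
\sum_I\nu(I)^2\lesssim Wh\delta.
\end{equation}
Taking $\delta=h$ gives $\nu([0,2h])\lesssim W^{1/2}h$ for $h\ge1/t$, and so $\E(v')^{-1/2}\lesssim W^{1/2}$. Thus the second term of \eqref{circles} contributes $O(W^{1/2}K^{-0.1})$.

For the third term, fix $u\gtrsim K$ and split according to $h\le v'<2h$, where $h$ is dyadic and $1/(2R)<h\lesssim u$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\[
\nu(\mathcal X_\delta\cap[0,2h])\lesssim\min\big\{1,\ \big((1+Kh)Wh\delta\big)^{1/2}\big\}.
\]
So a pair $(h,\delta)$ contributes at most a constant times
\[
K^\varepsilon\min\Big\{\frac{R^{1/2}}{Kh^{1/2}},\ \ W^{1/2}\Big(\frac{\one(h\le1/K)}K+\Big(\frac hu\Big)^{1/2}\Big)\Big\}.
\]
There are $O(\log R)$ values of $\delta$. Using the second entry of the minimum for all $h$, we get
\begin{equation}\label{near1}
A(K,R)\lesssim b_K+W^{1/2}K^\varepsilon\log^2R.
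\end{equation}
If $R\le(2K)^{2.8}$, use the second entry for $h\le K^{0.9}$ and the first for $h>K^{0.9}$. The minima then add up over $h$ to $O(W^{1/2}K^{-0.05})$. For small $\varepsilon$ this yields
\begin{equation}\label{near2}
A(K,R)\lesssim b_K+W^{1/2}K^{-0.04},\qquad R\le(2K)^{2.8}.
\end{equation}

\emph{Step 2: passing from $t$ to a smaller scale.} Fix a smooth radial $\psi\ge0$ with support in $1/2<\|\lambda\|<4$ that equals $1$ for $1\le\|\lambda\|\le2$. Put
\[
\Theta_K(\rho):=\sum_k\psi(k/K)J_0(2\pi\rho\|k\|),\qquad
T(K,R):=\int B^j(x)\,w(x/R)\,\Theta_K(\|x\|)\,dx.
\]
By \eqref{smooth},
\begin{equation}\label{sandwich}
A(K,2R)\lesssim T(K,R)\lesssim A(K/2,R)+A(K,R)+A(2K,R).
\end{equation}

Let $\rho\ge1$. By Poisson summation, $\Theta_K(\rho)=\sum_m\phi(\|m\|)$, where
\[
\phi(\|x\|):=\int K^2\hat\psi(K(x-y))\,\sigma_\rho(dy).
\]
This radial Schwartz function has integral $\psi(0)=0$. A disc of radius $h$ has $\sigma_\rho$-measure $O(h/\rho)$, and $\nabla\hat\psi$ decays rapidly, so $|\phi'(s)|\lesssim K^2\rho^{-1}(1+K|s-\rho|)^{-3}$. Partial summation and Theorem~\ref{arith} give
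\[
|\Theta_K(\rho)|=\Big|\int_0^\infty\big(\#\{m:\|m\|\le s\}-\pi s^2\big)\phi'(s)\,ds\Big|\lesssim K\rho^{\theta-1}.
\]
For $\rho<1$ we use $|\Theta_K(\rho)|\lesssim K^2$. If $K\le R\le t$, then
\[
|w(x/t)-w(x/R)|\lesssim\min(1,\|x\|/R)^2\,(1+\|x\|/t)^{-3}.
\]
Combining the last three estimates,
\begin{equation}\label{far}
|T(K,t)-T(K,R)|\lesssim KR^{\theta-1}W,\qquad K\le R\le t.
\end{equation}

\emph{Step 3: summation over $K$.} Put $K_*=W^{125}$ and $R_K=\min\{t,\max(K,K_*)^{2.8}\}$. Note that $2.8(1-\theta)=1.008$. By \eqref{far}, replacing each $T(K,t)$ by $T(K,R_K)$ causes a total error
\[
\lesssim W\sum_KK\max(K,K_*)^{-1.008}\lesssim WK_*^{-0.008}=1.
\]
Now apply \eqref{sandwich}, with \eqref{near1} for $K\le K_*$ and \eqref{near2} for $K>K_*$. This gives
\[
A_j(2t)\lesssim1+\sum_KT(K,R_K)\lesssim W^{1/2}K_*^\varepsilon\log^2K_*.
\]
As $\varepsilon$ is arbitrary, the lemma follows.
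\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm1}}]
By \eqref{mono} and Lemmas~\ref{lem1}(c) and~\ref{lem2}, we have $M_\kappa(r)\lesssim D_r$. If $n=2$, then also $U_\kappa(r)\lesssim D_r$. Lemmas~\ref{lem3} and~\ref{lem5}, together with \eqref{mono}, now give for each $j\ge\kappa$
\begin{equation}\label{Abound}
\sup_{1\le t\le r}A_j(t)\lesssim(1+D_r)^{2/3}.
\end{equation}
Next we show that, with $C$ independent of $j\ge\kappa$,
\begin{equation}\label{Pbound}
M_j(r)\le P_j(r)\le C(1+D_r).
\end{equation}
By \eqref{mono} it is enough to take $j=\kappa$. For $n\ge3$ the bound follows from Lemma~\ref{lem3}. For $n=2$, Poisson summation in \eqref{smooth} gives
\[
P_\kappa(r)\lesssim P_\kappa(2r)\lesssim\sum_m|B(m)|^\kappa w(m/r).
\]
If $\kappa$ is even, the modulus can be dropped, and Poisson summation bounds the last sum by $C(V_\kappa(r)+A_\kappa(r))\lesssim1+D_r$. If $\kappa\ge5$ is odd, the summand is dominated by the radially decreasing function $C\beta^\kappa(x)(1+\|x\|/r)^{-3}$. Its sum over $m\neq0$ is at most a constant times its integral, which is $\lesssim V_\kappa(ar)\lesssim D_r$ by Lemma~\ref{lem2}(b). This proves \eqref{Pbound}.

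Fix $\eta>0$. Choose $J$ with $\sum_{j>J}C_j^2/j!\le\eta$. Choose $f\in C_c^\infty$, supported in a ball that depends only on $g$, with $\int(g-f)^2<\eta$. By Riemann integrability, $\sum_m(g-f)^2(m/r)\le\eta r^n$ for $r\ge r(\eta)$.

For $j>J$ apply Lemma~\ref{lem1}(a) to $g$. For $j\le J$ apply Lemma~\ref{lem1}(a) to $g-f$ and Lemma~\ref{lem1}(b) to $f$. By \eqref{spec}, \eqref{Abound} and \eqref{Pbound},
\[
E_r\le C\eta(1+D_r)+C(\eta)(1+D_r)^{2/3},\qquad r\ge r(\eta).
\]
Here $C$ does not depend on $\eta$, and no constant depends on the field. Since $D_r\lesssim r^n$, a large value of $D_r$ forces $r\ge r(\eta)$. It remains to choose first $\eta$ small and then $D_*$ large.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm2}}]
Let $b$ denote the power of $1+\|x\|^2$ in the formula for $B$. It is a Cauchy covariance function. We first show that for large $t$
\begin{equation}\label{three}
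M_\kappa(t)\lesssim\omega(t),\qquad V_\kappa(t)\gtrsim\omega(t),\qquad F_\kappa^{[t]}(k_0)\gtrsim\omega(t),
\end{equation}
where $\omega(t)$ is $\sqrt t$, $t$ or $\log t$. In each case we expand $B^\kappa$ into positive definite terms and apply \eqref{smooth} to them separately.

If $n=1$, then $B^\kappa=b^\kappa\sum_{|k|\le\kappa}c_ke^{2\pi ikx}$ with all $c_k>0$, and $\int b^\kappa(x)w(x/t)dx\asymp\sqrt t$. So $\omega(t)=\sqrt t$.

If $n\ge2$ and $\kappa=1$, then $\int b(x)w(x/t)dx\asymp t$ and $\sup\sigma_1^{[t]}\asymp\sigma_1^{[t]}(k_0)\asymp t$. So $\omega(t)=t$.

If $(n,\kappa)=(2,3)$, then $8B^3=\hat\sigma_1^3+3\hat\sigma_1^2b+3\hat\sigma_1b^2+b^3$. By \eqref{bessel},
\[
V_3(t)\gtrsim\int\hat\sigma_1^2\,b\,w(x/t)\,dx\asymp\log t,\qquad
F_3^{[t]}(k_0)\gtrsim\int\hat\sigma_1^4\,w(x/t)\,dx\asymp\log t.
\]
The last three terms of $8B^3$ are $O((1+\|x\|)^{-2})$. So is $\hat\sigma_1^3\hat\sigma_{\|\lambda\|}$ when $\|\lambda\|\ge1/4$. For $\|\lambda\|\le1/2$ the density of $\sigma_1^{*3}$ is bounded, as it is an average of values of $f_{1,1}$ on $[1/2,3/2]$. Hence $M_3(t)\lesssim\log t$, and \eqref{three} is proved.

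By Lemma~\ref{lem1}(c), $D_r\asymp\omega(r)\to\infty$. By \eqref{mono}, $\mu_G(\{\|\lambda\|\le s/r\})\lesssim(s/r)^n\omega(r)$ for $s\ge1$. Given $\eta>0$, there is therefore $s$ such that for large $r$
\[
\int_{\|\lambda\|>s/r}|\hat g_r|^2d\mu_G\le\eta r^n\omega(r).
\]
For smooth $g$ this follows from the decay of $\hat g$, and in general from Lemma~\ref{lem1}(a) and approximation in $L_2$. By \eqref{riemann}, the integrals of $|\tilde g_r|^2$ and $|\hat g_r|^2$ over $\|\lambda\|\le s/r$ differ by $o(r^n\omega(r))$. By \eqref{riemann} and \eqref{three}, the ball $\|\lambda-k_0\|\le1/(ar)$ adds at least $cr^n\omega(r)$ to $\Var Z_r^{(d)}$, with $c>0$ independent of $\eta$. Thus
\[
\Var Z_r^{(d)}-\Var Z_r^{(c)}\ge(c-\eta-o(1))\,r^n\omega(r),
\]
which proves the assertion about the variances.

If $G=H_\kappa$, both functionals lie in the $\kappa$th Wiener chaos. There, by hypercontractivity, convergence in distribution implies convergence of variances, see \citet[Chapters~5 and~6]{Janson}. So a common limit is impossible.
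\end{proof}

Two more lemmas are needed for the exceptional case. Put
\[
\gamma(\delta):=\int(u+\delta)^{-1/2}\,\Phi(du).
\]

\begin{lemma}\label{lem6}
If $n=2$ and $t\ge1$, then $A_3(t)\lesssim1+\sum_\delta\gamma^2(\delta)$, where $\delta$ runs over the dyadic numbers in $[1/t,1]$.
\end{lemma}

\begin{proof}
We may assume $t\ge4$. Use \eqref{longest} and \eqref{circles} with $R=t$, $\varepsilon=1/4$ and $v=\|\Lambda_2+\Lambda_3\|$. Let $\E'$ be the expectation given $u$ and the norms $y\ge z$ of $\Lambda_2,\Lambda_3$. If $z=0$, then $v=y$. Otherwise, by \eqref{two2}, $v$ has a density on $[y-z,y+z]$ that is
\[
\lesssim\Big(\frac{v}{yz}\Big)^{1/2}\sum_\pm|v-(y\pm z)|^{-1/2}.
\]
It follows that $\E'v^{-1/2}\lesssim y^{-1/2}$, and hence
\begin{equation}\label{half}
\E'(v+\delta)^{-1/2}\lesssim(y+\delta)^{-1/2},\qquad\delta>0.
\end{equation}
So the first two terms of \eqref{circles}, summed over $K$, contribute $O(1+\gamma(1/t))$.

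In the third term $v'\gtrsim v+\delta$. We claim that
\[
\delta^{-1/2}\,\E'\big[(v+\delta)^{-1/2}\one(v\in\mathcal X_\delta)\big]\lesssim(y+\delta)^{-1/2}\big((z+\delta)^{-1/2}+K\delta^{1/2}\big).
\]
For $z\le\delta$ this follows from \eqref{half}. For $z>\delta$, note that each interval of length $1/K$ meets $\mathcal X_\delta$ in measure $O(\delta)$. So the integral of $|v-(y\pm z)|^{-1/2}$ over $\mathcal X_\delta\cap[y-z,y+z]$ is
\[
\lesssim\delta^{1/2}+\delta\sum_{1\le i\le2Kz}(i/K)^{-1/2}\lesssim\delta^{1/2}+K\delta z^{1/2},
\]
and the claim follows. Since $u\gtrsim K$, the third term contributes in total
\[
\lesssim\sum_KK^{-3/4}\sum_{1/t\le\delta\le1/K}\big(\gamma^2(\delta)+K\delta^{1/2}\gamma(\delta)\big)\lesssim\sum_{1/t\le\delta\le1}\gamma^2(\delta)+\gamma(1/t).
\]
Finally, $\gamma(1/t)\lesssim1+\gamma^2(\delta)$ for the smallest $\delta$ in the sum.
\end{proof}

\begin{lemma}\label{lem7}
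Let $n=2$ and $F=\sum_{i\ge0}p_i\sigma_{8^{-i}}$ with $p_0\ge1/2$. Put $q_i=8^ip_i$. For all $t>0$ and $N\ge0$,
\begin{equation}\label{lac1}
\sum_{i\le l,\ 8^l\le t}p_iq_iq_l\lesssim V_3(t)\lesssim\sum_{i\le N}p_iq_i\sum_{l\le N}q_l+t^2\sum_{i>N}p_i.
\end{equation}
If $i\ge1$ and $8^{-i}t$ exceeds an absolute constant, then
\begin{equation}\label{lac2}
F_3^{[t]}(k_0)\gtrsim p_iq_i\log(8^{-i}t).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{two2}, $f_{u,u}(s)\gtrsim1/(us)$ for $s<2u$, and $f_{u,u}(s)\lesssim1/(us)$ for $s\le3u/2$. Let $z\le u$. Integrating over a disc of radius $1/t$ whose centre has norm $z$, we see that $(\sigma_u^{*2}*\sigma_z)^{[t]}(0)$ is $\gtrsim1/(uz)$ for $t\ge1/z$, and $\lesssim1/(uz)$ for $t\ge2/u$. The first estimate gives the lower bound in \eqref{lac1}. The second extends to $t<2/u$ by the trivial bound $t^2$.

For the upper bound, triples of radii that involve an index above $N$ have total mass at most $3\sum_{i>N}p_i$. Among the other triples, those whose two largest radii coincide have just been treated. If the largest radius $u=8^{-i}$ is unique, then the sum of the three vectors has norm at least $3u/4$. Such a triple contributes only when $t\le4/(3u)$, and then at most $t^2\le2u^{-2}$. By the Cauchy--Schwarz inequality these contributions add up to
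\[
\lesssim\sum_{i\le N}p_i8^{2i}\Big(\sum_{i<l\le N}p_l\Big)^2\le\sum_{i\le N}q_i\sum_{l\le N}p_lq_l.
\]

To prove \eqref{lac2}, put $h=8^{-i}$. As $F_3\ge p_0p_i^2\,\sigma_1*\sigma_h^{*2}$, \eqref{smooth} gives
\[
F_3^{[t]}(k_0)\gtrsim p_i^2\int_0^{ct}J_0^2(2\pi\rho)J_0^2(2\pi h\rho)\,\rho\,d\rho.
\]
By \eqref{bessel}, beyond $C/h$ the integrand is $\gtrsim1/(h\rho)$ on a fixed proportion of each interval of length $1/h$. So the integral is $\gtrsim h^{-1}\log(ht)$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm3}}]
\emph{Upper bounds.} By Lemma~\ref{lem1}(b), $E_r\lesssim1+\sup_{1\le t\le r}A_\kappa(t)$. As in the proof of Theorem~\ref{thm1}, Lemma~\ref{lem3} gives $E_r\lesssim D_r^{1/n}$ in case (a), and Lemma~\ref{lem5} gives $E_r\lesssim D_r^{1/2+\varepsilon}$ in case (b).

In case (d), let $t\ge4$. Then $\sigma_u^{[t]}(k)\lesssim tu^{1-n}$, and this quantity is non-zero for only $O(u^{n-1})$ points $k\ne0$. Hence $A_1(t)\lesssim t$ and $E_r\lesssim r$.

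In case (c) put $\ell=D_r^{1/2}\ge1$. Lemmas~\ref{lem1}(c) and~\ref{lem2}(a) give $\Phi([0,h])\lesssim(\ell h)^{2/3}$ for $h\ge1/r$. Let $h_0\in(0,\infty]$ and $\eta=\Phi([0,h_0])$. For $\delta\ge1/r$,
\begin{equation}\label{gamma}
\gamma(\delta)\lesssim h_0^{-1/2}+\sum_{h=\delta,2\delta,4\delta,\dots}h^{-1/2}\min\{\eta,(\ell h)^{2/3}\}\lesssim h_0^{-1/2}+\eta^{1/4}\ell^{1/2}.
\end{equation}
Taking $h_0=\infty$ and using $\gamma^2(\delta)\le1/\delta$, we get $\gamma^2(\delta)\lesssim\min(\ell,1/\delta)$. Lemma~\ref{lem6} yields
\begin{equation}\label{upper23}
E_r/D_r\lesssim\ell^{-1}\log(2+r/\ell).
\end{equation}
The right side decreases in $\ell$, and $\ell\ge D^{1/2}$.

\emph{Lower bounds.} Put $\ell=LD^{1/n}$ with a large constant $L$. By taking $c$ small we can make $r$ and $r/\ell$ as large as needed. Each field below has $D_r\asymp\ell^n$, with constants independent of $L$. So $D_r\ge D$ once $L$ is fixed large enough. Let $\pi_\ell$ be the uniform law on the ball of radius $1/\ell$.

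In cases (a) and (b) take $F=\frac12(\sigma_0+\sigma_1)*\pi_\ell$. The density of $F_\kappa$ is $O(\ell^n)$ everywhere. Since $F_\kappa\ge2^{-\kappa}(\sigma_0+\sigma_1)*\pi_\ell^{*\kappa}$, it is $\gtrsim\ell^n$ for $\|\lambda\|\le1/(2\ell)$, and $\gtrsim\ell$ for $\|\lambda-k_0\|\le1/(4\ell)$. By Lemma~\ref{lem1}(c), $D_r\asymp\ell^n$ and $E_r\gtrsim\ell$.

In case (c) take $F=\frac12(\sigma_1+\sigma_{8^{-i}})$ with $\ell\le8^i<8\ell$. Lemmas~\ref{lem1} and~\ref{lem7} give $D_r\asymp\ell^2$ and $E_r\gtrsim\ell\log(r/\ell)$.

In case (d) take $F=\frac12(\sigma_1+\pi_\ell)$. As $g$ is smooth, $\sigma_1$ contributes $O(1)$ to $D_r$. Hence $D_r\asymp\ell^n$, while $E_r\gtrsim\sigma_1^{[ar]}(k_0)\asymp r$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm4}}]
(a) If $\Phi(\{0\})>0$, then $D_r$ grows like $r^2$ and \eqref{upper23} applies. Otherwise Lemma~\ref{lem6} and \eqref{gamma} give, with $\ell=D_r^{1/2}$,
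\[
E_r/D_r\lesssim\ell^{-2}\big(1+(h_0^{-1}+\eta^{1/2}\ell)\log r\big).
\]
By assumption $\ell^{-1}\log r$ is bounded for large $r$. Let $r\to\infty$ and then $h_0\to0$, so that $\eta\to0$.

(b) We construct $F$ of the form in Lemma~\ref{lem7}. Start with $\eta_1=1/8$. Given $\eta_s$, choose a large integer $i_s$ and put
\[
p_{i_s}=\eta_s,\qquad m_s=s\,q_{i_s}=s\,\eta_s8^{i_s},\qquad\eta_{s+1}=8^{-2m_s}.
\]
For $3m_s<i<i_{s+1}$ put $p_i=i8^{-i}$, so that $q_i=i$. All other $p_i$ with $i\ge1$ are zero, and $p_0=1-\sum_{i\ge1}p_i\ge1/2$. With $m_0=0$, the integer $i_s$ is taken so large that $i_s>6m_{s-1}$, $m_s\ge2i_s$ and
\[
1+\sum_{1\le i<i_s}q_i\le\eta_sq_{i_s},\qquad
\omega(r)\le\eta_ss^{-3}\log^2r\quad\text{for }r\ge8^{i_s}.
\]
This is possible because $\omega(r)=o(\log^2r)$ and the sum grows only quadratically in $i_s$.

Let $m=\lfloor\log_8r\rfloor$. We bound $D_r$ from below by Lemma~\ref{lem1}(c) and \eqref{lac1}. If $i_s\le m\le6m_s$, the term $i=l=i_s$ gives $D_r\gtrsim\eta_sq_{i_s}^2\gtrsim\eta_ss^{-2}m^2$. If $6m_s<m<i_{s+1}$, the terms with $i=0$ and $3m_s<l\le m$ give $D_r\gtrsim m^2$. In both cases $D_r\gtrsim s\,\omega(r)$, so $D_r/\omega(r)\to\infty$.

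Now let $r=8^{m_s}$. Then $\sum_{i>i_s}p_i\lesssim r^{-2}$. Lemma~\ref{lem1}(b) and \eqref{lac1} with $N=i_s$ give $D_r\lesssim\eta_sq_{i_s}^2$. For large $s$, Lemma~\ref{lem1}(c) and \eqref{lac2} give
\[
E_r\gtrsim\eta_sq_{i_s}(m_s-i_s)\gtrsim s\,\eta_sq_{i_s}^2.
\]
Hence $E_r/D_r\gtrsim s$ along this sequence.
\end{proof}

\section{Examples}\label{sec6}

This section returns to the planar Bessel field with covariance $J_0(\|x\|)$. Sampling it with mesh $h$ amounts to taking $B(x)=J_0(h\|x\|)$.

\begin{example}
For every $h>0$ and every $G$ of rank $2$, Remark~\ref{rem1} gives $D_r\asymp r$. So $E_r/D_r\to0$ by Theorem~\ref{thm1}. The simulations of \citet{AO19} correspond to $h=1$, $G=H_2$ and the weight $1+(x_1+x_2)^2$ on $[-r,r]^2$. They are covered by Remark~\ref{rem2} with $g(x)=(x_1+x_2)^2/4$ on $[-1,1]^2$. If $g$ is the indicator of a disc, the central limit theorem of \citet{MN} for the integral passes to the lattice sum at every mesh.
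\end{example}

\begin{example}
Let $h=2\pi$, so that $F=\sigma_1$, and fix a level $z>0$. The centred indicator of $\{|\xi|>z\}$ has rank $2$, so its additive and integral functionals are equivalent. The centred indicator of $\{\xi>z\}$ has $C_1\ne0$ and $C_2\ne0$. Its second Hermite term gives $D_r\gtrsim r$. Lemma~\ref{lem1}(c) gives $D_r\lesssim r$ and $E_r\gtrsim r$. Thus the one-sided excursion area is long-range dependent, yet its relative discretisation error stays bounded away from zero.
\end{example}

\section{Conclusion and Directions for Future Research}\label{sec7}

For isotropic Gaussian fields and Riemann integrable weights with non-zero integral, long-range dependence alone makes additive and integral functionals equivalent exactly when $n\ge2$, $\kappa\ge2$ and $(n,\kappa)\ne(2,3)$. In the remaining cases some further hypothesis, such as the regular variation assumed by \citet{AO19}, is unavoidable.

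Three questions remain open. The bounds in Theorem~\ref{thm3}(b) differ by a factor $D^\varepsilon$, and the exact order is not determined here. Theorems~\ref{thm3} and~\ref{thm4} are proved only for smooth weights, while sharp window boundaries produce additional lattice-point errors. Finally, it would be interesting to find the exceptional ranks for vector-valued fields, whose Hermite components can have spectral measures that vanish at the origin.

\begin{thebibliography}{99}
\bibitem[Alodat and Olenko(2018)]{AO18} T.~Alodat and A.~Olenko. Weak convergence of weighted additive functionals of long-range dependent fields. \emph{Theory Probab. Math. Statist.}, 97:1--16, 2018.
\bibitem[Alodat and Olenko(2019)]{AO19} T.~Alodat and A.~Olenko. Asymptotic behaviour of discretised functionals of long-range dependent functional data. arXiv:1905.10030, 2019.
\bibitem[Borwein et~al.(2012)]{BSWZ} J.~M. Borwein, A.~Straub, J.~Wan and W.~Zudilin. Densities of short uniform random walks. \emph{Canad. J. Math.}, 64:961--990, 2012.
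\bibitem[Breuer and Major(1983)]{BM} P.~Breuer and P.~Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.}, 13:425--441, 1983.
\bibitem[Dobrushin and Major(1979)]{DM} R.~L. Dobrushin and P.~Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete}, 50:27--52, 1979.
\bibitem[Gass(2025)]{Gass} L.~Gass. Spectral criteria for the asymptotics of local functionals of Gaussian fields and their application to nodal volumes and critical points. arXiv:2501.07356, 2025.
\bibitem[Gorbachev and Tikhonov(2019)]{GT} D.~Gorbachev and S.~Tikhonov. Doubling condition at the origin for non-negative positive definite functions. \emph{Proc. Amer. Math. Soc.}, 147:609--618, 2019.
\bibitem[Grotto et~al.(2023)]{GMT} F.~Grotto, L.~Maini and A.~P. Todino. Fluctuations of polyspectra in spherical and Euclidean random wave models. arXiv:2303.09506, 2023.
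\bibitem[Guo et~al.(2026)]{Guo} T.~Guo, H.~Luo, X.~Li and Y.~Yang. Deep holes and aperture: sign laws for the empirical correlation of lattice-sampled random wave fields. arXiv:2610.37174, 2026.
\bibitem[Hardy and Wright(1979)]{HW} G.~H. Hardy and E.~M. Wright. \emph{An Introduction to the Theory of Numbers}. 5th edition, Oxford University Press, 1979.
\bibitem[Huxley(2003)]{Huxley} M.~N. Huxley. Exponential sums and lattice points III. \emph{Proc. London Math. Soc.}, 87:591--609, 2003.
\bibitem[Ivanov et~al.(2013)]{ILRS} A.~V. Ivanov, N.~Leonenko, M.~D. Ruiz-Medina and I.~N. Savich. Limit theorems for weighted nonlinear transformations of Gaussian stationary processes with singular spectra. \emph{Ann. Probab.}, 41:1088--1114, 2013.
\bibitem[Janson(1997)]{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Kendall(1948)]{Kendall} D.~G. Kendall. On the number of lattice points inside a random oval. \emph{Quart. J. Math.}, 19:1--26, 1948.
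\bibitem[Klykavka et~al.(2013)]{KOV} B.~Klykavka, A.~Olenko and M.~Vicendese. Asymptotic behaviour of functionals of cyclical long-range dependent random fields. arXiv:1307.3349, 2013.
\bibitem[Leonenko and Taufer(2006)]{LT} N.~Leonenko and E.~Taufer. Weak convergence of functionals of stationary long memory processes to Rosenblatt-type distributions. \emph{J. Statist. Plann. Inference}, 136:1220--1236, 2006.
\bibitem[Maini and Nourdin(2024)]{MN} L.~Maini and I.~Nourdin. Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. \emph{Ann. Probab.}, 52:737--763, 2024.
\bibitem[Olenko(2013)]{Olenko} A.~Olenko. Limit theorems for weighted functionals of cyclical long-range dependent random fields. \emph{Stoch. Anal. Appl.}, 31:199--213, 2013.
\bibitem[Philippe and Viano(2010)]{PV} A.~Philippe and M.-C. Viano. Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference}, 140:1110--1124, 2010.
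\bibitem[Taqqu(1979)]{Taqqu} M.~S. Taqqu. Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete}, 50:53--83, 1979.
\end{thebibliography}

\end{document}
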